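# The Price of Generating a Rare Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for synthetic oversampling charge a cost of transfer: the distance between the synthetic and true minority distributions. We ask whether every method must pay this cost, and answer the question without smoothness or convexity assumptions. Any learner that classifies the minority class to accuracy $\epsilon$ against every majority distribution can be converted into a generator with total variation error $O(\epsilon)$. The conversion multiplies the minority sample size by $O(\log(V/\epsilon))$, where $V-1$ bounds the $\chi^2$-radius of the minority family. Thus, whenever $V$ is finite, classification and generation have the same minimax exponent. The factor $\log V$ is necessary. On $\{0,1\}^d$ we give a family that can be classified from $\log_2(1/\epsilon)$ examples, while generating it takes about $d/2$. Between these two tasks lies classification under an imbalanced target. We show that, up to constants, the possible sample complexities are exactly the nondecreasing concave functions of the logarithm of the imbalance ratio.

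## 1 Introduction

A standard response to class imbalance is to fit a generative model to the rare class and then train on real and synthetic data together. Xia and Klusowski [XK26] analyze this procedure as transfer learning. They bound its excess risk by an oracle term plus a *cost of transfer*, which for a general generator is the total variation distance between the synthetic and true minority distributions. Their bound holds whatever the majority distribution is. It does not say whether the cost belongs to the problem or to the method. Estimating a distribution looks harder than recognizing its samples, so a learner that generates nothing might need far fewer minority examples.

This paper determines how many fewer. At any fixed accuracy, the saving is at most the logarithm of the $\chi^2$-radius of the minority family, and this much can be saved. For $d$ binary features, the largest possible saving is a factor of order $d$. The explanation is that generation behaves like classification at an extreme imbalance ratio, and imbalance has a logarithmic price.

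## 2 Background

### 2.1 Problem setting

Let $\mathcal X$ be a standard Borel space with at least two points, and let $P_0$ and $P_1$ be the majority and minority distributions. We identify a classifier with the set $S$ on which it predicts the minority label.

Consider a target distribution with class odds $\rho=\pi_0^\star/\pi_1^\star\ge1$. The error of $S$, divided by $\pi_1^\star$, is $P_1(S^c)+\nu(S)$ with $\nu=\rho P_0$. For a finite measure $\nu$ and $a\in\{1,2\}$, define

$$
\mathcal E_a(S;\nu):=\int_{S^c}\big(p^{1/a}-v^{1/a}\big)_+^a+\int_S\big(v^{1/a}-p^{1/a}\big)_+^a , \tag{1}
$$

where $p$ and $v$ are the densities of $P_1$ and $\nu$ with respect to any dominating measure. Then $\mathcal E_1$ is the excess of $P_1(S^c)+\nu(S)$ over its minimum. For $\rho=1$ it is twice the excess error under the balanced target $\mathbb Q$ of [XK26]. We use $\mathcal E_2$ to study estimation of the balanced posterior $f^*=dP_1/d(P_0+P_1)$.

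Minority examples are the scarce resource, so we work in the limit of unlimited majority data, as in [Owe07]. A *learner for odds $\rho$* receives $P_0$ and $n$ independent draws from $P_1$, and returns a set $\widehat S$. Its risk at $P_1$ is

$$
r_a(P_1):=\sup_{P_0}\ \mathbb E\,\mathcal E_a(\widehat S;\rho P_0).
$$

A *generator* receives only the minority draws and returns a distribution $\widehat P$. Both may be randomized. Lower bounds for these learners also apply to learners that see only a majority sample.

For a family $\mathcal P$, each quantity below is the least $n\ge1$ for which some procedure meets the stated requirement at every $P_1\in\mathcal P$.

| Quantity | Requirement |
|---|---|
| $n_\rho(\epsilon)$ | $r_1(P_1)\le\epsilon$ at odds $\rho$ |
| $n_{\rm post}(\epsilon)$ | $\sup_{P_0}\mathbb E\lVert\hat f-f^*\rVert_{\mathbb Q}^2\le\epsilon$, where $\hat f$ may use $P_0$ |
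| $n_{\rm TV}(\epsilon)$ | $\mathbb E\,d_{\rm TV}(\widehat P,P_1)\le\epsilon$ |
| $n_{\rm H}(\epsilon)$ | $\mathbb E\,H^2(\widehat P,P_1)\le\epsilon$ |

We write $n_{\rm bal}$ for $n_\rho$ at $\rho=1$.

### 2.2 Classifying and generating

With unlimited synthetic data and an unrestricted hypothesis class, rebalancing returns the set $\{d\widehat P>\rho\,dP_0\}$. Its excess risk $\mathcal E_1$ is at most $2d_{\rm TV}(\widehat P,P_1)$, so

$$
n_\rho(2\epsilon)\le n_{\rm TV}(\epsilon)\qquad\text{for all }\rho\ge1. \tag{2}
$$

For every family on $\{0,1\}^d$, our results give the converse

$$
n_{\rm TV}(C\epsilon)\le C\big(d+\log(1/\epsilon)\big)\,n_{\rm bal}(\epsilon).
$$

They also show that $d$ cannot be replaced by $o(d)$, for any choice of the constant $C$.

### 2.3 Related work

Recent theory for synthetic oversampling analyzes particular generators, or expresses the risk through the error of a given generator [SMS24, Ahm+25, XK26, MZ26, MLZ26]. Chatterji, Haque and Hashimoto [CHH23] prove a minimax lower bound under label shift for Lipschitz densities. Inequality (2) is classical; see [PG06]. In the other direction, Yang [Yan99] shows that classification is as hard as estimation for many standard function classes. Ng and Jordan [NJ01] compare a particular generative method with a particular discriminative one.

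Building a generator from discriminators is an established idea [Tu07, CN19, RXG20, GJPS23]. The general-purpose conversion uses multiplicative weights [TTV09, HR10]. Section 4.4 compares it with ours.

Our algorithms borrow from several sources. Repeatedly filtering the majority class goes back to cascades [VJ01, LWZ09], and capped exponential weights appear in MadaBoost [DW00]. Error-correcting tournaments [BLR09] obtain a constant regret ratio at logarithmic depth for multiclass problems. The median search in Algorithm 2 comes from work on searching with errors [Hor63, Riv+80].

### 2.4 Our contributions

- **The cost of transfer is unavoidable.** Theorem 2 converts any learner into a generator of comparable accuracy. For every family with finite $\chi^2$-radius, rebalancing with the best generator is minimax optimal up to a logarithmic factor in the sample size.
- **The factor is sharp.** Theorems 3 and 4 attain it on the Boolean cube and in a Gaussian location model. Without the radius condition, a family can be classifiable at an exponential rate and still admit no uniformly consistent generator.
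- **The price of imbalance.** Theorem 1 shows that raising the odds from $\rho$ to $\rho'$ costs at most a factor of order $\log(2\rho')/\log(2\rho)$ in minority samples. Theorem 5 shows that this bound and monotonicity are the only constraints.

### 2.5 Paper organization and notation

**Paper organization:** Section 3 gives the general upper bounds and Section 4 the matching examples. Section 5 discusses limitations, and Section 6 contains the proofs.

**Notation:** We write $H^2(\widehat P,P_1)=\int(\sqrt{\hat p}-\sqrt p)^2$, and $\lVert\cdot\rVert_{\mathbb Q}$ for the $L^2$ norm under $(P_0+P_1)/2$. The letter $C$ denotes universal constants. The constants in $C_\epsilon$ and $\asymp_\epsilon$ may depend on $\epsilon$. All procedures are taken to be jointly measurable.

## 3 Reductions

Fix a learner for odds $\rho$ that uses $n$ minority samples, and set $\lambda:=2\rho$. We first extend it to measures $\nu$ whose total mass is not $\rho$.

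**Lemma 1.** *Given a measure $\nu$ of mass $m\in(0,\infty)$ and $n$ minority samples, one can use the learner to produce a set $S$ such that, for every $P_1$ and $a\in\{1,2\}$,*

$$
\mathbb E\,\mathcal E_a(S;\nu)\le2\lceil m/\rho\rceil\,r_a(P_1).
$$

We call this operation *querying* $\nu$. Both reductions begin with the following procedure.

> **Algorithm 1: Reweighting walk**
>
> 1. Inputs: a probability measure $P$, weights $w:\mathbb Z\to(0,\infty)$, and $T$ independent folds of $n$ minority samples. Set $z_1\equiv0$.
> 2. For $t=1,\dots,T$, query $d\nu_t=w(z_t)\,dP$ on fold $t$ to obtain $S_t$. Set $z_{t+1}=z_t+1$ on $S_t$ and $z_{t+1}=z_t-1$ elsewhere.

### 3.1 Some intuition

Querying $\rho'P_0$ directly loses a factor $\rho'/\rho$ in accuracy. The walk avoids this loss by raising the majority weight only where the learner reports that the minority still dominates. Since the minority has total mass one, the reweighted problems have odds $O(\rho)$ on average.

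A cascade discards a point after one negative answer, so its errors add up over the rounds. In the walk, a point can recover from a wrong answer. A final mistake then requires wrong answers in a constant fraction of the rounds, and the final risk is controlled by the *average* risk per round.

### 3.2 Imbalanced targets

**Theorem 1.** *Let $\rho'\ge\rho\ge1$ and $K:=\lceil\log(2\rho')/\log(2\rho)\rceil$. Run Algorithm 1 with $P=P_0$, $T=4K$ and $w(z)=\rho'\lambda^{\min\{z-K,0\}}$, and return $\widehat S=\{z_{T+1}\ge2K\}$. For every $P_0$, and every $P_1$ with $r_1(P_1)\le1/24$,*

$$
\mathbb E\,\mathcal E_1(\widehat S;\rho'P_0)\le144\,r_1(P_1).
$$

*Moreover, for every family $\mathcal P$ and $\epsilon\le1/24$,*

$$
n_\rho(2\epsilon)\le n_{\rho'}(\epsilon)\qquad\text{and}\qquad n_{\rho'}(144\epsilon)\le4K\,n_\rho(\epsilon). \tag{3}
$$

The proof is in Section 6.2. We have not optimized the constants.

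**Sampled majority data:** The walk can also be run on an ordinary data set with class probabilities $\pi_0\ge\pi_1$. Take $\lambda=2$ and $\rho'=\pi_0/\pi_1$. In fold $t$, keep each majority point $x$ with probability $w(z_t(x))/\rho'$, keep all minority points, and train any classifier. Suppose each classifier has excess error at most $\epsilon\le1/12$ under its own training distribution. Then those distributions have average odds at most $17$, and $\widehat S$ has excess error at most $72\pi_1\epsilon$ under the original distribution.

### 3.3 Synthetic generators

To obtain a generator, we use the walk to find an envelope for the minority density, and then search below the envelope.

> **Algorithm 2: Generator from a learner**
>
> 1. Inputs: a reference probability measure $\mu$, an exponent $a\in\{1,2\}$, and $2T$ folds.
> 2. Run Algorithm 1 with $P=\mu$ and $w(z)=\lambda^z$. Set $u=\frac{16}{T}\sum_{t=1}^T\lambda^{z_t}$ and $\eta=(u/\rho)^{1/a}$.
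> 3. For each $x$, equip $[0,u(x)^{1/a}]$ with the measure $dy/(y+\eta(x))$.
> 4. For $t=T+1,\dots,2T$, let $y_t(x)$ be the median of the current measure, and query $d\nu_t=y_t^a\,d\mu$ on fold $t$. Halve the measure below $y_t(x)$ if $x\in S_t$, and above $y_t(x)$ otherwise.
> 5. Let $c_t(x,y)=(y_t(x)-y)_+$ if $x\in S_t$, and $(y-y_t(x))_+$ otherwise. Let $\hat g(x)$ be the smallest minimizer of $\sum_{t>T}c_t(x,y)$ over $y\in[0,u(x)^{1/a}]$.
> 6. Return the density $\hat p\propto\hat g^a$, or $\hat p=1$ if $\hat g=0$ almost everywhere.

**Theorem 2.** *Let $B\ge1$ and $\delta\in(0,1/2]$, and suppose that*

$$
T\ge\max\left\{8\left\lceil\frac{\log B}{\log(2\rho)}\right\rceil,\ 9\log\frac{\log(2\rho)}{\delta}\right\}.
$$

*For every $P_1$ with a density $p$ with respect to $\mu$, Algorithm 2 satisfies*

$$
\mathbb E\int\big|\hat p^{1/a}-p^{1/a}\big|^a\,d\mu\le C\left\{r_a(P_1)+\int(p-B)_+\,d\mu+\delta\right\}.
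$$

**Corollary 1.** *Suppose every member of $\mathcal P$ has a density with $\int p^2\,d\mu\le V$. Then for $\epsilon\in(0,1/2]$,*

$$
\begin{aligned}
n_{\rm bal}(2\epsilon)&\le n_{\rm TV}(\epsilon), & n_{\rm TV}(C\epsilon)&\le C\log(V/\epsilon)\,n_{\rm bal}(\epsilon),\\
n_{\rm post}(\epsilon)&\le n_{\rm H}(\epsilon), & n_{\rm H}(C\epsilon)&\le C\log(V/\epsilon)\,n_{\rm post}(\epsilon).
\end{aligned}
$$

The proofs are in Sections 6.3 and 6.4.

**Minimax rates:** When $V<\infty$, balanced classification has the same polynomial exponent as density estimation in total variation. Estimating $f^*$ has the same exponent as density estimation in Hellinger distance. Lower bounds for density estimation over such families therefore apply to all classification methods, including bootstrapping, undersampling and plug-in rules.

**Adaptivity:** Algorithm 2 does not use the family $\mathcal P$, and its guarantee holds at each $P_1$ separately. If the learner adapts to unknown smoothness or sparsity, so does the generator.

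**Extreme imbalance:** Taking $\rho=B=V/\epsilon$ and $\delta=\epsilon$ in Theorem 2 gives

$$
n_{\rm TV}(C\epsilon)\le C\log\big(\log(2V)/\epsilon\big)\,n_{V/\epsilon}(\epsilon). \tag{4}
$$

Together with (2), this identifies generation with classification at odds $V/\epsilon$, up to a factor that is doubly logarithmic in $V$.

## 4 Concrete instantiations

### 4.1 Discrete minority classes

Let $d=2k$, and equip $\mathbb F_2^d$ with the symplectic form $\omega(x,y)=\sum_{i=1}^k(x_iy_{k+i}+x_{k+i}y_i)$. A subspace $W$ is *Lagrangian* if $W=W^\perp$, in which case it has $2^k$ elements. Let $\mathcal P_d$ consist of the uniform distributions $P_W$ on Lagrangian subspaces.

**Theorem 3.** *For the family $\mathcal P_d$ and $n$ minority samples, the following hold.*

*(a) For every $\rho\ge1$, some learner has $r_1(P_W)\le\rho2^{-n}$ for all $W$. Some estimator has $\mathbb E\lVert\hat f-f^*\rVert_{\mathbb Q}^2\le2^{-n}$ for all $W$ and $P_0$.*

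*(b) Every generator has $\mathbb E\,d_{\rm TV}(\widehat P,P_W)\ge1-2^{n+1-k}$ for some $W$. Some generator has expected error at most $2^{k-n}$ for all $W$.*

*(c) For every generator, there are $W$ and $P_0$ for which the rebalanced classifier $\{d\widehat P>dP_0\}$ has expected excess risk $\mathcal E_1$ at least $1-2^{(n+3-k)/2}$.*

*(d) If $n\le\log_2\rho$, every learner for odds $\rho$ has $r_1(P_W)\ge1-\rho2^{1-k}$ for some $W$.*

The proof is in Section 6.5. The same symplectic structure underlies the gap between testing and learning stabilizer states [Mon17, GNW21].

**Rebalancing can fail:** Ten minority examples give excess risk below $0.001$ in every dimension. With $k-20$ examples, unrestricted rebalancing is close to random guessing on some instance, whichever generator is used. On that instance, the learner in (a) does not need to look at the majority class at all.

**An infinite gap:** Take the disjoint union of the families $\mathcal P_d$. One sample reveals $d$, so $n_{\rm bal}(\epsilon)\le\lceil\log_2(1/\epsilon)\rceil$. Yet $n_{\rm TV}(\epsilon)=\infty$ for every $\epsilon<1$.

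### 4.2 Gaussian minority classes

The gap also occurs for Gaussian minority classes, and at every level of sample complexity.

**Theorem 4.** *There is a universal $h_0$ such that, whenever $d\ge h\ge h_0$, there is a finite set $\Theta\subset\{\theta\in\mathbb R^d:\lVert\theta\rVert_2^2=h\}$ with the following property. For the family $\{\mathcal N(\theta,I_d):\theta\in\Theta\}$, all $\rho\ge1$ and all $\epsilon\in(0,1/8]$,*

$$
n_\rho(\epsilon)\asymp_\epsilon1+\frac d{h^2}\min\{\log(2\rho),h\},\qquad n_{\rm TV}(\epsilon)\asymp_\epsilon\frac dh .
$$

The proof is in Section 6.6. Here $V=e^h$. Choosing $d=\lceil mh^2\rceil$ for any $m\ge1$ gives

$$
n_{\rm bal}\asymp_\epsilon m,\qquad n_\rho\asymp_\epsilon m\log(2\rho)\ \ \text{for }\rho\le V,\qquad n_{\rm TV}\asymp_\epsilon m\log V.
$$

Thus the factor $K$ in Theorem 1 and the factor $\log V$ in Corollary 1 are both sharp.

The contrast between $d/h^2$ and $d/h$ is familiar when both classes are Gaussian; see [Nda22]. Here the smaller sample size suffices against an arbitrary majority distribution.

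### 4.3 All possible prices of imbalance

Call a positive function $\varphi$ on $[\log2,\infty)$ a *profile* of $\mathcal P$ if, for every $\epsilon\in(0,1/8]$, we have $n_\rho(\epsilon)\asymp_\epsilon\varphi(\log(2\rho))$ uniformly over $\rho\ge1$.

**Theorem 5.** *A function is a profile of some family if and only if it agrees, up to constant factors, with the restriction of a positive, nondecreasing, concave function on $[0,\infty)$.*

The proof is in Section 6.7. The number of minority examples needed can stay bounded, or grow like $\log\log\rho$, $\sqrt{\log\rho}$ or $\log\rho$. No profile grows faster than $\log\rho$. By (2), a family with an unbounded profile has no uniformly consistent generator.

### 4.4 Comparison with previous work

**Cost of transfer:** The bounds in [XK26] show that an accurate generator is sufficient, for any target odds. Corollary 1 supplies a converse that covers all methods. Theorems 3 and 4 show that serving all odds at once can cost a factor $\log V$ more than serving the balanced target alone.

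**Multiplicative weights:** The standard conversion from discriminators to a generator takes of order $\log(V)/\epsilon^2$ rounds. With fresh samples in each round, it turns a classification rate $n^{-\alpha}$ into a generation rate $n^{-\alpha/(1+2\alpha)}$. Algorithm 2 takes $O(\log(V/\epsilon))$ rounds and preserves $\alpha$.

**VC classes:** A factor $\log\rho$ appears in relative deviation bounds for VC classes [LLS01]. Those bounds rely on uniform convergence. Theorem 1 competes with the Bayes classifier and places no complexity assumption on the learner.

## 5 Discussion

When $\log V$ is small, the best generator gives up little relative to any other approach to imbalance. In high dimensions it can give up a factor proportional to the dimension. A large cost of transfer then need not mean that classification is hard.

Our comparisons use the Bayes benchmark and the worst case over majority distributions. Some such richness is necessary, since classification needs no data if the two classes occupy known disjoint regions. Restricted hypothesis classes may behave differently, and we make no claims about computation.

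Sharpness is established at fixed accuracy. We have not shown that the $\log(1/\epsilon)$ term in Corollary 1 is needed. We also do not know whether the dependence on $V$ in (4) can be removed.

## 6 Proofs

### 6.1 Proof of Lemma 1

Identify $\mathcal X$ with a Borel subset of $\mathbb R$, and let $\ell=\lceil m/\rho\rceil$. If $\ell=1$, split $\mathcal X$ into two fixed nonempty pieces. Otherwise, cut the line at the points

$$
x_j=\inf\{x:\nu((-\infty,x])\ge j\rho\},\qquad j=1,\dots,\ell-1.
$$

Take as pieces the cut points and the complementary open intervals. There are at most $2\ell$ pieces, and each interval has $\nu$-mass at most $\rho$.

Give the majority label to any cut point of mass greater than $\rho$. Since $\rho\ge1$, this costs nothing in (1). Every other piece $A$ is a proper subset of $\mathcal X$ with $\nu(A)\le\rho$. By placing the remaining mass outside $A$, we obtain a probability measure $P_0^A$ with $\rho P_0^A=\nu$ on $A$.

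Run the learner with $P_0^A$ and use its answer on $A$. The integrand in (1) is nonnegative and pointwise, so the expected cost on $A$ is at most $r_a(P_1)$. Summing over the pieces proves the claim. The same minority sample can be used for every piece. ∎

### 6.2 Proof of Theorem 1

Write $m_t=\nu_t(\mathcal X)$ and $e_t=\mathcal E_a(S_t;\nu_t)$. Let $\bar m$ and $\bar e$ be their averages over $t\le T$.

**Lemma 2.** *Suppose $w(z+1)\le\lambda w(z)$ for all $z$, and $\sum_{z\le0}w(z)\le2$. Whatever the sets $S_t$ in Algorithm 1,*

$$
\bar m\le8\rho+6\rho\bar e. \tag{5}
$$

*If the sets are obtained by querying and $r:=r_a(P_1)\le1/24$, then $\mathbb E\bar e\le36r$ and $\mathbb E\bar m\le17\rho$.*

*Proof.* Fix $x$. The walk starts at zero, so the number of steps from $z$ down to $z-1$ is at most the number from $z-1$ up to $z$, plus $\mathbf 1\{z\le0\}$. Hence

$$
\sum_{t=1}^Tw(z_t(x))\le2+(1+\lambda)\sum_{t=1}^Tw(z_t(x))\,\mathbf 1\{x\in S_t\}.
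$$

For $a\in\{1,2\}$ we have $v\le2p+2(v^{1/a}-p^{1/a})_+^a$, so $\nu_t(S_t)\le2+2e_t$. Integrating the display against $P$ and using $1+\lambda\le3\rho$ gives (5).

The measure $\nu_t$ is independent of fold $t$. Lemma 1 and (5) therefore give

$$
\mathbb E\bar e\le2r\,(1+\mathbb E\bar m/\rho)\le18r+12r\,\mathbb E\bar e .
$$

These expectations are finite because $|z_t|\le T$. Rearranging gives $\mathbb E\bar e\le36r\le3/2$, and then (5) gives $\mathbb E\bar m\le17\rho$. ∎

The weights in Theorem 1 satisfy the hypotheses of Lemma 2, because $w(0)\le1/2$ and $\lambda\ge2$. Take $a=1$, and let $p$ and $p_0$ be densities of $P_1$ and $P_0$. There are two kinds of final mistake at a point $x$.

- Suppose $p>\rho'p_0$ and $x\notin\widehat S$. The walk made $(4K-z_{T+1})/2>K$ downward steps. Since $w\le\rho'$, each contributes at least $p-\rho'p_0$ to the integrand of the corresponding $e_t$.
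- Suppose $p<\rho'p_0$ and $x\in\widehat S$. The walk stepped up from each of the levels $K,\dots,2K-1$, where $w=\rho'$. Each of these $K$ steps contributes $\rho'p_0-p$.

Integrating over $x$ yields

$$
\mathcal E_1(\widehat S;\rho'P_0)\le\frac1K\sum_{t=1}^Te_t=4\bar e. \tag{6}
$$

Lemma 2 now proves the risk bound and the second inequality in (3). The first inequality is Lemma 1, applied to a learner for odds $\rho'$ and a measure of mass $\rho$. ∎

For the statement about sampled majority data, the retained points in fold $t$ have class measures proportional to $(\nu_t,P_1)$. The excess error of $S_t$ under that distribution is $e_t/(1+m_t)$. Thus (5) with $\rho=1$ gives $\bar e\le\epsilon(1+\bar m)\le9\epsilon+6\epsilon\bar e$. It follows that $\bar e\le18\epsilon$ and $\bar m\le17$, and (6) gives the claim.

### 6.3 Proof of Theorem 2

The left side is at most $2$, so we may assume $r:=r_a(P_1)\le1/24$. Integrals over $\mathcal X$ are against $\mu$.

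**The envelope.** Lemma 2 applies to $w(z)=\lambda^z$, and gives

$$
\mathbb E\int u=16\,\mathbb E\bar m\le272\rho. \tag{7}
$$

Let $q=\min\{p,B\}$, and fix a point at which $u<q$. Call a round $t\le T$ *high* if $\lambda^{z_t}>q/2$. Since $\sum_t\lambda^{z_t}<Tq/16$, fewer than $T/8$ rounds are high.

If $z_{T+1}>0$, the walk steps up from each of the levels $0,\dots,z_{T+1}-1$. At most $\lceil\log_\lambda B\rceil\le T/8$ of these levels satisfy $\lambda^z\le q/2$. Each of the others accounts for a high round. Hence $z_{T+1}\le T/4$ in all cases.

The walk therefore makes at least $3T/8$ downward steps, of which at least $T/4$ are not high. Each of these contributes at least $q(1-2^{-1/a})^a\ge q/12$ to the integrand of $e_t$. Consequently $\int q\,\mathbf 1\{u<q\}\le48\bar e$, and

$$
\mathbb E\int(p-u)_+\le\int(p-B)_++Cr. \tag{8}
$$

**The search.** Fix $x$ and suppress it from the notation. For $y\in[0,u^{1/a}]$, let $D(y)$ count the rounds in which the measure was halved at $y$. The initial total mass is $\log(1+\rho^{1/a})\le\log(2\rho)$. Each round multiplies the mass by $3/4$, because $y_t$ is a median. The set $E=\{y:D(y)\le T/4\}$ therefore satisfies

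$$
\int_E\frac{dy}{y+\eta}\le2^{T/4}(3/4)^T\log(2\rho)\le e^{-T/9}\log(2\rho)\le\delta. \tag{9}
$$

Write $c=\sum_{t>T}c_t$. For $y\le y'$ we claim that

$$
c(y)+c(y')\ge\int_y^{y'}D(s)\,ds. \tag{10}
$$

Indeed, a round with $x\in S_t$ adds to the right side the length of $[y,y']\cap[0,y_t)$, which is at most $c_t(y)$. Any other round adds the length of $[y,y']\cap(y_t,\infty)$, which is at most $c_t(y')$.

Let $g=\min\{p,u\}^{1/a}$, and let $I$ be the interval between $g$ and $\hat g$. By (9), $|I\cap E|\le\delta(g+|I|+\eta)$. Since $\hat g$ minimizes $c$, inequality (10) gives $2c(g)\ge\frac T4(|I|-|I\cap E|)$. Using $\delta\le1/2$, we obtain

$$
|\hat g-g|\le\frac{16}T\sum_{t>T}c_t(g)+2\delta(g+\eta). \tag{11}
$$

**Combining the bounds.** For $t>T$ we have $y_t\le u^{1/a}$, so $c_t(g)\le c_t(p^{1/a})$. Moreover, $\int c_t(p^{1/a})^a=e_t$. Since $m_t\le\int u$, Lemma 1 and (7) give $\mathbb Ee_t\le546r$. We also have $\int g^a\le1$ and $\mathbb E\int\eta^a\le272$.

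Raise (11) to the power $a$, apply Jensen's inequality to the average, and integrate. This gives

$$
\mathbb E\int|\hat g-g|^a\le C(r+\delta).
$$

Next, $(p^{1/a}-g)^a\le(p-u)_+$, which is controlled by (8). The stated bound thus holds with $\hat g$ in place of $\hat p^{1/a}$.

Finally, $p^{1/a}$ has unit norm in $L^a(\mu)$. The triangle inequality gives $\lVert\hat p^{1/a}-p^{1/a}\rVert_a\le2\lVert\hat g-p^{1/a}\rVert_a$, including when $\hat g=0$. ∎

### 6.4 Proof of Corollary 1

Take $\rho=1$, $B=V/\epsilon$ and $\delta=\epsilon$ in Theorem 2. Then $\int(p-B)_+\le V/B=\epsilon$, and we may choose $T\le C\log(V/\epsilon)$. With $a=1$, this and (2) prove the first line.

For the second line, take densities with respect to a common dominating measure. Wherever $\{\hat f>1/2\}$ disagrees with the Bayes classifier, $|\hat f-f^*|\ge|f^*-1/2|$. At such points,

$$
\frac{p+p_0}2(\hat f-f^*)^2\ge\frac{(p-p_0)^2}{8(p+p_0)}\ge\frac18\big(\sqrt p-\sqrt{p_0}\big)^2 .
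$$

Thus thresholding $\hat f$ gives a learner with $r_2\le8\epsilon$, and Theorem 2 applies with $a=2$.

Conversely, given a generator, set $\hat f=\hat p/(\hat p+p_0)$, with $\hat f=1$ where $p_0=0$. Where $p_0=0$ there is no contribution to the error. Elsewhere, $(\hat p+p_0)^2(p+p_0)\ge p_0^2(\hat p+p)$, so

$$
\frac{p+p_0}2(\hat f-f^*)^2=\frac{p_0^2(\hat p-p)^2}{2(\hat p+p_0)^2(p+p_0)}\le\frac{(\hat p-p)^2}{2(\hat p+p)}\le\big(\sqrt{\hat p}-\sqrt p\big)^2,
$$

with $0/0=0$. Integrating gives $\lVert\hat f-f^*\rVert_{\mathbb Q}^2\le H^2(\widehat P,P_1)$. ∎

### 6.5 Proof of Theorem 3

Let $U$ be the span of the minority samples, so that $U\subseteq W\subseteq U^\perp$.

**Part (a).** If $x\notin W=W^\perp$, then $\omega(x,\cdot)$ is a nonzero linear functional on $W$. Hence $\mathbb P(x\in U^\perp)=2^{-n}$.

For $\nu=\rho P_0$, a Bayes classifier is $W\cap\{x:\nu(x)\le2^{-k}\}$. The learner returns

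$$
\widehat S=U^\perp\cap\{x:\nu(x)\le2^{-k}\}.
$$

Its excess risk is at most $\nu(U^\perp\setminus W)$, which has expectation at most $\rho2^{-n}$. Similarly, the estimator $\hat f(x)=\mathbf 1\{x\in U^\perp\}\,2^{-k}/(2^{-k}+P_0(x))$ agrees with $f^*$ outside $U^\perp\setminus W$, up to a $\mathbb Q$-null set.

**Part (b).** For the lower bound, assume $n<k$, since otherwise it is trivial. Draw $W$ uniformly. Given the data, $W$ is uniform among the Lagrangian subspaces containing $U$.

With $j=\dim U$, these correspond to the Lagrangian subspaces of $U^\perp/U$, a symplectic space of dimension $2(k-j)$. Its symplectic group acts transitively on nonzero vectors. Therefore, for every $x\notin U$,

$$
\mathbb P(x\in W\mid\text{data})\le\frac{2^{k-j}-1}{2^{2(k-j)}-1}\le2^{n-k}. \tag{12}
$$

Now

$$
1-d_{\rm TV}(\widehat P,P_W)=\sum_x\min\{\widehat P(x),P_W(x)\}\le P_W(U)+\widehat P(W\setminus U).
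$$

Each term on the right has expectation at most $2^{n-k}$, which proves the lower bound.

For the upper bound, return the uniform distribution on $U$. If $U\ne W$, all the samples lie in one of fewer than $2^k$ hyperplanes of $W$. This has probability at most $2^{k-n}$.

**Part (c).** Take $W$ from part (b), and let $s=2^{(n+1-k)/2}$. We may assume $s<1$. Set

$$
P_0=sP_W+(1-s)\,\mathrm{Unif}(W^c).
$$

On $W$, the rebalanced classifier $\widehat S$ includes $x$ only if $\widehat P(x)>sP_W(x)$. Hence $sP_W(\widehat S)\le1-d_{\rm TV}(\widehat P,P_W)$, and so $\mathbb EP_W(\widehat S)\le s$. The expected excess risk is at least

$$
(1-s)\,\mathbb EP_W(\widehat S^c)\ge(1-s)^2\ge1-2s.
$$

All atoms of this $P_0$ are at most $2^{-k}$, so the learner in part (a) simply returns $U^\perp$.

**Part (d).** We may assume $\rho\le2^{k-1}$. Let $P_0$ be uniform, so that $\nu(x)=\rho2^{-2k}$, and draw $W$ uniformly. The maximum of $P_W(S)-\nu(S)$ over $S$ is $1-\rho2^{-k}$.

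By (12), including a point outside $U$ gains at most $2^{n-2k}-\rho2^{-2k}\le0$ in conditional expectation. The points of $U$ gain at most $2^{n-k}\le\rho2^{-k}$ in total. Subtracting proves the claim. ∎

### 6.6 Proof of Theorem 4

Write $\gamma=\mathcal N(0,I_d)$ and $P_\theta=\mathcal N(\theta,I_d)$, and let $\bar X$ be the minority sample mean. We repeatedly use $\mathbb P(\mathcal N(0,\sigma^2)\ge t)\le e^{-t^2/(2\sigma^2)}$.

**The family.** Draw $M=\lceil e^{d/400}\rceil$ independent uniform points of $\{\pm\sqrt{h/d}\}^d$. For a pair of them, put $R=\langle\theta,\theta'\rangle/h$.

For distinct indices, $R$ is an average of $d$ independent signs. Thus $\mathbb P(R>1/8)\le e^{-d/128}$ and $\mathbb Ee^{dR^2/400}\le(1-1/200)^{-1/2}$. The diagonal pairs contribute at most one to the average of $e^{dR^2/400}$ over all $M^2$ pairs. For large $h_0$, a union bound and Markov's inequality give a set $\Theta$ with

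$$
\langle\theta,\theta'\rangle\le h/8\quad(\theta\ne\theta'),\qquad\frac1{M^2}\sum_{\theta,\theta'}e^{dR^2/400}\le4. \tag{13}
$$

**Upper bound for generation.** Distinct means have squared distance at least $7h/4$. The point of $\Theta$ nearest to $\bar X$ is therefore wrong with probability at most $Me^{-7nh/32}$. Hence $n_{\rm TV}(\epsilon)\le C_\epsilon d/h$.

**Upper bound for classification.** Suppose $\rho\le e^{h/100}$, and let $\nu$ be any measure of mass at most $\rho$. We construct a set $\widehat S$ with

$$
\mathbb E\,\mathcal E_1(\widehat S;\nu)\le9e^{-h/3200}+2\rho\beta,\qquad\beta:=\exp\left(-\frac{nh^2}{28800\,d}\right). \tag{14}
$$

Let $v$ be the $\gamma$-density of the absolutely continuous part of $\nu$. Let $G$ be the set $\{v\le e^{0.6h},\ \lVert x\rVert_2^2\le9d\}$, with a $\gamma$-null set carrying the singular part removed.

Under $P_\theta$, the log likelihood ratio against $\gamma$ has law $\mathcal N(h/2,h)$. Split according to whether it exceeds $0.55h$, and use $\gamma(v>e^{0.6h})\le\rho e^{-0.6h}$ and Gaussian concentration of the norm. This gives

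$$
P_\theta(G^c)\le e^{-h/800}+\rho e^{-0.05h}+e^{-d/2}. \tag{15}
$$

Define $A_\theta=\{x\in G:\langle x,\theta\rangle\ge0.9h\}$. For $\theta\ne\theta'$, (13) gives $\lVert\theta+\theta'\rVert_2^2\le9h/4$, so

$$
\nu(A_\theta\cap A_{\theta'})\le e^{0.6h}\,\gamma\big(\langle x,\theta+\theta'\rangle\ge1.8h\big)\le e^{-0.12h}.
$$

Let $\Lambda=\{\theta\in\Theta:\nu(A_\theta)>e^{-0.02h}\}$, a list that depends only on $\nu$. Suppose it had at least $\ell=\lceil2e^{0.03h}\rceil$ members. Bonferroni's inequality for $\ell$ of them would give

$$
e^{0.01h}\ge\nu(\mathcal X)\ge\ell e^{-0.02h}-\tfrac12\ell^2e^{-0.12h}\ge2e^{0.01h}-4.5e^{-0.06h},
$$

which is false for large $h_0$. Thus $|\Lambda|\le2e^{0.03h}$.

The learner tests whether $\langle\theta',\bar X\rangle\ge9h/16$ for each $\theta'\in\Lambda$. If some $\theta'$ passes, it returns the Bayes classifier for $(P_{\theta'},\nu)$. Otherwise it returns

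$$
S=\{x\in G:\langle x,\bar X\rangle\ge0.95h\}.
$$

Let $\theta$ be the true mean. By (13), each test misjudges whether $\theta'=\theta$ with probability at most $e^{-(7/16)^2h/2}\le e^{-0.09h}$. The excess risk never exceeds $1+\rho$, so test errors contribute at most $4e^{-0.05h}$ in total.

If no test errs and $\theta\in\Lambda$, the excess risk is zero. If no test errs and $\theta\notin\Lambda$, it is at most $\nu(S)+P_\theta(S^c)$.

For fixed $x\in G$, the variable $\langle x,\bar X-\theta\rangle$ is centered Gaussian with variance at most $9d/n$. Each of its tails beyond $h/40$ has probability at most $\beta$. For $\theta\notin\Lambda$, Fubini's theorem gives

$$
\mathbb E\nu(S)\le e^{-0.02h}+\rho\beta,\qquad\mathbb EP_\theta(S^c)\le P_\theta(G^c)+P_\theta\big(\langle X,\theta\rangle<0.975h\big)+\beta .
$$

The middle term in the second bound is at most $e^{-h/3200}$. Together with (15), these estimates prove (14).

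If $\rho\le e^{h/100}$ and $9e^{-h/3200}\le\epsilon/2$, then (14) gives $n_\rho(\epsilon)\le1+C_\epsilon d\log(2\rho)/h^2$. Otherwise $h\le C_\epsilon\log(2\rho)$, and the required upper bound follows from (2) and the bound for generation. Both arguments apply to all measures of mass at most $\rho$.

**Lower bound.** Draw $\theta$ uniformly from $\Theta$, and let $X_1,X_2,\dots$ be the minority samples. Set $\bar P_t=\mathbb E[P_\theta\mid X_1,\dots,X_t]$ and $\kappa_t=\mathbb E\,\mathrm{KL}(\bar P_t\Vert\gamma)$.

The sequence $\bar P_t$ is a martingale, so $\kappa_t$ is nondecreasing by convexity. The chain rule and $\mathrm{KL}\le\log(1+\chi^2)$ give

$$
n\kappa_n\le\mathrm{KL}\big(\mathrm{Law}(X_1,\dots,X_{2n})\,\Vert\,\gamma^{\otimes2n}\big)\le\log\Big(\frac1{M^2}\sum_{\theta,\theta'}e^{2nhR}\Big).
$$

Since $2nhR\le dR^2/400+400n^2h^2/d$, property (13) implies

$$
\kappa_n\le\frac{\log4}n+\frac{400\,nh^2}d. \tag{16}
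$$

Let $s=\min\{\log(2\rho),h/4\}$ and $\rho_*=e^s/2\in[1,\rho]$. Choose $P_0$ so that $\nu=\rho P_0$ equals $\rho_*\gamma$ plus an atom of mass $\rho-\rho_*$ at the origin. The set $S_\theta=\{\langle x,\theta\rangle\ge3h/4\}$ satisfies

$$
P_\theta(S_\theta)-\nu(S_\theta)\ge1-2e^{-h/32}\ge3/4.
$$

Suppose a learner has risk at most $1/4$ throughout the family. Then $b_1=\mathbb EP_\theta(\widehat S)$ and $b_0=\mathbb E\gamma(\widehat S)$ satisfy $b_1-\rho_*b_0\ge1/2$. In particular, $b_1-b_0\ge1/2$ and $b_0\le e^{-s}$.

Apply data processing to the event $\{X_{n+1}\in\widehat S\}$, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. Pinsker's inequality and the bound $\mathrm{kl}(b_1,b_0)\ge b_1\log(1/b_0)-\log2$ give

$$
\kappa_n\ge\mathrm{kl}(b_1,b_0)\ge\max\{1/2,\ s/2-\log2\}\ge s/5 .
$$

Now apply (16) at $20n$. Using $\kappa_{20n}\ge\kappa_n$ and $(\log4)/20\le s/10$, we obtain $n\ge sd/(80000\,h^2)$. Together with $n\ge1$, this is the lower bound for $n_\rho$. The lower bound for $n_{\rm TV}$ follows from (2) with $\rho=e^h$. ∎

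### 6.7 Proof of Theorem 5

If $\varphi$ is a profile, then (3) gives a constant $L$ such that

$$
\varphi(s)\le L\varphi(s')\quad\text{and}\quad\varphi(s')\le L\,(s'/s)\,\varphi(s)\qquad\text{for }s'\ge s\ge\log2 .
$$

Define $\psi(s)=\inf_{t\ge\log2}\varphi(t)(1+s/t)$. This function is positive, nondecreasing and concave on $[0,\infty)$. For $s\ge\log2$, the two inequalities give $\psi(s)\ge\varphi(s)/L$, and the choice $t=s$ gives $\psi(s)\le2\varphi(s)$.

Conversely, let $\psi$ be positive, nondecreasing and concave, rescaled so that $\psi\ge1$. For $j\ge0$, take the family of Theorem 4 with $h_j=2^jh_0$ and $d_j=\lceil h_j\psi(h_j)\rceil$. Let $\mathcal P$ be the union of these families on disjoint copies of their sample spaces.

One minority sample identifies the component, and the restriction of $\rho P_0$ to that component has mass at most $\rho$. The upper and lower bounds of Section 6.6 therefore give, with $s=\log(2\rho)$,

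$$
n_\rho(\epsilon)\asymp_\epsilon1+\sup_{j\ge0}\psi(h_j)\min\{s/h_j,1\}.
$$

The supremum is at most $\psi(s)$, because $\psi(t)$ is nondecreasing and $\psi(t)/t$ is nonincreasing. The smallest $h_j\ge s$ satisfies $h_j\le Cs$, so the supremum is at least $\psi(s)/C$. ∎
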